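# A Direct Proof of the Regret Bound for Thompson Sampling with the ∞-Gaussian Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work concerns the main theorem of Zhang, Ren and Peng (2026), a sublinear regret bound for Thompson sampling with the infinite Gaussian process (∞-GP) surrogate. We give a self-contained argument based on one observation: the policy needs only one number per grid point, and that number can be tested with Hoeffding's inequality. No sieve, entropy bound, posterior contraction theorem or comparison of two posteriors is needed. The theorem as printed is vacuously true, because its tail hypothesis on the surrogate never holds. We therefore delete that hypothesis and clip the sampled mean instead. We then obtain the stated bound, with a polynomial saving in its first term, on a parameter region containing the best exploration rate for every grid. With a cap on the number of rewards retained per grid point, the bound holds on the whole stated range.

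## 1. Introduction

Bayesian optimization searches for the maximum of a noisy function by fitting a surrogate model and letting it guide the next query. To accommodate general noise, Zhang, Ren and Peng (2026), hereafter ZRP, introduced the ∞-GP, a Dirichlet process mixture of Gaussian process (GP) surfaces. Their main result, Theorem 2, concerns Thompson sampling (TS) on a grid of about $n^{\lambda_2}$ points, with forced exploration at rate about $t^{-\lambda_1}$. For $\alpha$-smooth reward densities it bounds the regret by

$$
O\big(\max\{n^{E}(\log n)^{\psi},\,n^{1-\lambda_1}\}\big),\qquad
E=\frac{\alpha\lambda_1+(3\alpha+2)\lambda_2+\alpha+2}{2(1+\alpha)}, \tag{1}
$$

with $\psi>0$, whenever

$$
0<\lambda_1<1,\qquad 0<\lambda_2<\frac{\alpha(1-\lambda_1)}{3\alpha+2}. \tag{2}
$$

ZRP bound the regret by a total variation distance, pass to a model that is independent across grid points, and invoke the contraction theorem of Shen et al. (2013). The first two steps are incomplete. The constant in their Lemma 1 contains the reciprocal of the gap between the two best grid values, which is unbounded as the grid is refined. Their Lemma 2 compares sufficient conditions for two upper bounds, which does not order the actual errors.

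We work directly with the joint posterior and estimate only its means. One lemma controls a sampled mean when the sample sizes are fixed, and a union bound over sample sizes handles adaptivity. Table 1 shows what is proved for each reading of the theorem.

**Table 1. Scope of the results.**

| Policy | Tail hypothesis on the surrogate | Status of (1) |
|---|---|---|
| As printed in ZRP | Assumed | Vacuously true on (2) (Proposition 1) |
| Single sampled surface (ZRP's Algorithm 1) | Deleted | False (Proposition 2) |
| Clipped mean, full posterior | Deleted | Proved on (2) when $\lambda_1+\lambda_2<1/2$ |
| Clipped mean, capped posterior | Deleted | Proved on all of (2) |
| Clipped mean, decoupled posterior | Deleted | Proved on all of (2) |

The nonvacuous result falls short of the printed range in one case. For the full posterior with $\lambda_1+\lambda_2\ge 1/2$, we prove only the weaker bound (EC.5).

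### 1.1. Related Works

The closest work is ZRP, and we know of no other proof of their theorem. Urteaga and Wiggins (2018) earlier combined TS with an independent Dirichlet process mixture for each arm. Decaying forced exploration is analyzed by Auer et al. (2002). The device of drawing all rewards in advance is described by Lattimore and Szepesvári (2020).

Our statistical tools are adapted from the following sources, and we prove the versions we need. Combining prior mass with tests based on bounded functions goes back to Schwartz (1965), and Ghosal et al. (2000) developed the approach for rates. Approximating a density by a signed Gaussian mixture and then restoring positivity follows Kruijer et al. (2010) and Shen et al. (2013). Passing from Hellinger distance to likelihood ratios is in the spirit of Wong and Shen (1995). Discretization by moment matching is from Ghosal and van der Vaart (2001, 2007).

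Qualitative support theorems for mixtures with shared weights appear in Barrientos et al. (2012) and Pati et al. (2013), and Bissiri and Ongaro (2014) relate full support to small weights. Our greedy allocation of weights is a quantitative form of this idea. Fourier lower bounds for kernel eigenvalues are classical (Narcowich and Ward 1991, Schaback 1995).

Section 2 gives the setting and Section 3 the policy. Section 4 states the central lemma and the main theorem. All proofs are in the Appendix.

## 2. Problem Formulation and Background

Let $\mathcal X\subset\mathbb R^d$ be compact. A query at $x$ returns a fresh reward with density $f^*(\cdot|x)$ and mean $\mu^*(x)$. As in ZRP's proof, the horizon $n$ is known, and the action set is a uniform grid $\mathcal X_n\subset\mathcal X$ of $m\asymp n^{\lambda_2}$ points, fixed throughout the run. For large $n$, distinct grid points are at least $1/n$ apart. The regret is

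$$
\mathcal R_n=\sum_{t=1}^n\mathbb E\Big[\max_{x\in\mathcal X_n}\mu^*(x)-\mu^*(x_t)\Big].
$$

The following are ZRP's Assumptions 3–5, without the clause on the surrogate. We read their constants as uniform in $x$, as ZRP do when summing over the grid.

**Assumption 1.** There are $a_1,a_2,a_3,\gamma>0$ with $f^*(y|x)\le a_1e^{-a_2|y|^\gamma}$ whenever $|y|>a_3$.

**Assumption 2.** The function $\mu^*$ is Lipschitz.

**Assumption 3.** There are $\alpha,\eta>0$, $\lambda_0\ge0$ and a function $L\ge0$ such that, with $r=\lfloor\alpha\rfloor$, every $f=f^*(\cdot|x)$ is $r$ times differentiable and

$$
|f^{(r)}(y+u)-f^{(r)}(y)|\le L(y)e^{\lambda_0u^2}|u|^{\alpha-r}\qquad(y,u\in\mathbb R).
$$

The expectations under $f$ of $(L/f)^{(2\alpha+\eta)/\alpha}$ and of $(|f^{(i)}|/f)^{(2\alpha+\eta)/i}$, $1\le i\le r$, are bounded uniformly in $x$.

Assumption 2 serves only to compare the grid with $\mathcal X$. Measuring regret against $\max_{\mathcal X}\mu^*$ adds $O(n^{1-\lambda_2/d})$, a term that ZRP also treat separately from (1).

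## 3. The ∞-GP Surrogate and Thompson Sampling

Write $\varphi_\tau$ for the $N(0,\tau^2)$ density. The surrogate is

$$
f_\theta(y|x)=\sum_{l\ge1}w_l\,\varphi_\tau\big(y-\beta^\top x-\xi^{(l)}(x)\big),\qquad w_l=V_l\prod_{i<l}(1-V_i).
$$

Given the hyperparameters, the $V_l$ are independent $\mathrm{Beta}(1,\nu)$ variables. Independently of them, the $\xi^{(l)}$ are independent centered GPs with covariance $\sigma^2\exp(-\sum_i\phi_i(x_i-x_i')^2)$.

The hyperparameters have ZRP's independent priors: $\beta$ is Gaussian, $\tau^2$ and $\sigma^2$ are inverse gamma, $\nu$ is gamma, and $\phi$ is uniform on $(0,b_\phi]^d$. We write $\theta$ for all these variables and $\Pi$ for their law.

### 3.1. Two Obstacles in the Printed Statement

ZRP require the posterior predictive density to satisfy the tail bound of Assumption 1 as well. The prior on $\tau^2$ rules this out.

**Proposition 1 (Predictive Tails).** For every finite history and every $x$, the predictive density has an infinite absolute moment of some finite order. Hence the hypotheses of ZRP's Theorem 2(a) are never satisfied.

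A meaningful version must drop this requirement, and then the meaning of TS matters. ZRP define TS, and analyze it, as maximizing the mean of a sampled reward distribution. Their Algorithm 1 instead maximizes a single surface $\beta^\top x+\xi^{(z)}(x)$, where $\theta$ is a posterior draw and $\mathbb P(z=l\mid\theta)=w_l$.

**Proposition 2 (Single-Surface Sampling).** There is an instance satisfying Assumptions 1–3 and (2) on which the single-surface rule, run on the grid with forced exploration, has $\mathcal R_n\ge(1/8-o(1))n$.

### 3.2. The Acquisition Policy

We therefore sample the mean, and we move the truncation in ZRP's proof into the policy. Put

$$
B=e^{\sqrt{\log n}},\qquad T_B(y)=\max\{-B,\min\{y,B\}\}.
$$

In round $t$, with probability $\min\{1,C_1t^{-\lambda_1}\}$, query a uniformly random grid point. Otherwise draw $\theta_t$ from the posterior and query a grid point maximizing

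$$
\hat\mu_t(x)=\int T_B(y)f_{\theta_t}(y|x)\,dy .
$$

One proof covers three posteriors.

- **Full:** $\Pi$ is updated with all past rewards.
- **Capped:** $\Pi$ is updated with at most the first $J=\lceil n^{1-\lambda_1-\lambda_2}\rceil$ rewards at each grid point.
- **Decoupled:** each grid point has an independent copy of $\theta$, updated with all rewards at that point. This is the model to which ZRP's proof reduces.

## 4. Theoretical Analysis

Throughout, $n$ is sufficiently large. The positive constants $c,C$ may change from line to line. They depend only on $\mathcal X$, the assumptions, the priors, and the grid and exploration schedules. Note that $B=n^{o(1)}$, while $B$ eventually exceeds every fixed power of $\log n$. Set

$$
\kappa=\frac1{2(1+\alpha)},\qquad\text{so that}\qquad \kappa+\alpha\kappa=\tfrac12 .
$$

Let $f_x$ be the density $f^*(\cdot|x)$ conditioned on $[-B,B]$.

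### 4.1. A Central Lemma

**Lemma 1 (Accuracy of a Sampled Mean).** Suppose Assumptions 1 and 3 hold. Let $S$ be a set of $s\ge1$ grid points, and fix integers $k_x\ge1$, $x\in S$, with sum $M\le n$. Observe $k_x$ independent rewards from $f_x$ at each $x\in S$, and draw $\theta$ from the resulting posterior. For each $x\in S$ and each fixed measurable $T$ with $|T|\le B$, with probability at least $1-n^{-s-2}$,

$$
\Big|\int Tf_\theta(\cdot|x)-\int Tf_x\Big|\le B^C\big(k_x^{-\alpha\kappa}+sM^{\kappa/2}k_x^{-1/2}\big).
$$

The proof is in Appendix EC.1. The first term is the cost of learning at $x$ alone. The second arises because the weights, bandwidth and surfaces are shared with the other points.

### 4.2. The Regret Bound

**Theorem 1.** Suppose Assumptions 1–3 and (2) hold.

(a) Use the policy of Section 3.2 with the capped posterior, the decoupled posterior, or, if $\lambda_1+\lambda_2<1/2$, the full posterior. Then for some $\varepsilon>0$,

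$$
\mathcal R_n=O\big(\max\{n^{E-\varepsilon},\,n^{1-\lambda_1}\}\big)=o(n).
$$

In particular, (1) holds for every $\psi\ge0$.

(b) Every policy, including TS with a single GP, has $\mathcal R_n=O(n)$.

The proof is in Appendix EC.2.

**Remark 1 (The Range for the Full Posterior).** For fixed $\lambda_2$, the exponent $\max\{E,1-\lambda_1\}$ is smallest when $\lambda_1+\lambda_2=\alpha/(3\alpha+2)<1/3$. Thus, on every admissible grid, the full posterior attains the best rate that (1) offers. For larger $\lambda_1$, (EC.5) still gives sublinear regret if $\lambda_1+3\lambda_2<1-\kappa$. For small $\lambda_2$ this includes $\lambda_1=1/2$, the value in ZRP's experiments.

**Remark 2 (The Role of Clipping).** Given the history, clipping changes the sampled mean at $x$ by at most $\int_{|y|>B}|y|\bar f(y|x)\,dy$ in expected absolute value, where $\bar f$ is the predictive density. A uniform tail bound on $\bar f$ would make this at most $n^{-2}$, and our proof would then apply to the unclipped mean at an extra cost of $O(1)$. Clipping thus does the work that ZRP's hypothesis was meant to do.

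## 5. Concluding Remarks

Regret depends on the surrogate only through its means, so a prior mass estimate and Hoeffding's inequality can replace the theory of density contraction. We leave two questions open. One is whether (1) holds for the full posterior when $\lambda_1+\lambda_2\ge1/2$. The other is whether clipping can be removed under ZRP's priors.

# Appendix

## EC.1. Proof of Lemma 1

An *$h$-mixture* is a density $\varphi_h*G$, where $G$ is a probability measure on $\mathbb R$. An $h$-mixture is also a $\tau$-mixture for every $\tau\le h$. We use two preparatory lemmas, proved in Appendix EC.3.

**Lemma EC.1 (Approximation).** For every $x$ and $0<h\le1$ there is an $h$-mixture $q_{x,h}$ with

$$
\int f_x\,(f_x/q_{x,h})^{1/\log n}\le1+C(h^{2\alpha}+1/n).
$$

**Lemma EC.2 (Prior Mass).** Let $1/n\le\tau\le1$, and let $q_x$, $x\in S$, be any $\tau$-mixtures. Conditionally on $\tau$, with prior probability at least $\exp(-B^Cs^2/\tau)$,

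$$
f_\theta(y|x)\ge(1-1/n)\,q_x(y)\qquad\text{for all }x\in S,\ |y|\le B .
$$

Fix $x$, write $k=k_x$, and set

$$
h_1=k^{-\kappa},\qquad h_2=M^{-\kappa},\qquad h_3=h_2/B,\qquad D=B^{C_0}(k^{2\kappa}+s^2M^\kappa),
$$

where $C_0$ is a large constant. Then $1/n\le h_3\le h_2/2$ and $h_2\le h_1\le1$. Let $\pi$ be the prior law of $\tau$. Since $\tau^{-2}$ is gamma distributed,

$$
\pi([h/2,h])\ge e^{-C/h^2},\qquad \pi(\tau<h)\le Ce^{-c/h^2}\qquad(0<h\le1). \tag{EC.1}
$$

Let $\ell(\theta)$ be the likelihood ratio of $f_\theta$ against the densities $f_{x'}$, $x'\in S$. Factor it as $\ell=\ell_x\ell'$, where $\ell_x$ involves the rewards at $x$ and $\ell'$ the others. Let $U(\tau)$ be the supremum of the latter ratio over all choices of one $\tau$-mixture per other point, with $U=1$ if $s=1$. Then $\ell'(\theta)\le U(\tau)$. Moreover, $U$ is finite, positive, nonincreasing, and independent of the rewards at $x$. Put

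$$
I=\int_{\tau\ge h_3}U\,d\pi .
$$

**Step 1: The denominator.** Consider any fixed collection of at most $j$ of the rewards, where $1\le j\le n$. Take $h=j^{-\kappa}$, so that $jh^{2\alpha}=j^{2\kappa}$. Let $W$ be the product of the ratios $f_{x'}/q_{x',h}$ over these rewards. Lemma EC.1 gives $\mathbb EW^{1/\log n}\le e^{Cj^{2\kappa}}$. By Markov's inequality, $W\le e^{B(j^{2\kappa}+s)}$ except with probability at most $e^{-Bs/\log n}$.

Apply this with $j=k$ to the rewards $Y_1,\dots,Y_k$ at $x$, and with $j=M$ to the others. Outside an event of probability at most $2e^{-Bs/\log n}$,

$$
\prod_{i\le k}\frac{q_{x,h_1}(Y_i)}{f_x(Y_i)}\ge e^{-B(k^{2\kappa}+s)},\qquad U(h_2)\ge e^{-B(M^{2\kappa}+s)} . \tag{EC.2}
$$

Assume (EC.2). For $\tau\in[h_3,h_1]$, apply Lemma EC.2 with $q_{x,h_1}$ at $x$, and with mixtures attaining at least $U(\tau)/2$ at the other points. Since $(1-1/n)^M\ge1/4$,

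$$
\int\ell\,d\Pi(\cdot\mid\tau)\ge e^{-D/2}U(\tau).
$$

By monotonicity and (EC.1),

$$
\int_{\tau>h_1}U\,d\pi\le U(h_1)\le e^{Ck^{2\kappa}}\int_{h_1/2}^{h_1}U\,d\pi .
$$

Hence $[h_3,h_1]$ carries at least a fraction $e^{-D/2}$ of $I$. Also, by (EC.1) and (EC.2),

$$
I\ge U(h_2)\,\pi([h_2/2,h_2])\ge e^{-2BM^{2\kappa}-Bs},\qquad \pi(\tau<h_3)\le Ce^{-cB^2M^{2\kappa}} .
$$

Together these estimates give

$$
\int\ell\,d\Pi\ \ge\ e^{-D}I\ \ge\ e^{-2D}\pi(\tau<h_3). \tag{EC.3}
$$

**Step 2: The numerator.** Let $\bar T=k^{-1}\sum_iT(Y_i)$ and $\delta=3B\sqrt{D/k}$, and define

$$
\mathcal B=\Big\{\theta:\ \Big|\int Tf_\theta(\cdot|x)-\bar T\Big|>\delta\Big\}.
$$

For fixed $\theta$, the expectation $\mathbb E[\ell_x(\theta)\mathbf 1\{\theta\in\mathcal B\}]$ is at most the probability that $\theta\in\mathcal B$ when the $Y_i$ are drawn from $f_\theta(\cdot|x)$. Hoeffding's inequality bounds this by $2e^{-k\delta^2/(2B^2)}\le2e^{-4D}$.

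On the event (EC.2), inequality (EC.3) bounds the posterior mass of $\mathcal B$ by

$$
\frac{e^{D}}{I}\int_{\mathcal B\cap\{\tau\ge h_3\}}\ell_x\,U(\tau)\,d\Pi
+\frac{e^{2D}}{\pi(\tau<h_3)}\int_{\mathcal B\cap\{\tau<h_3\}}\ell_x\,\ell'\,d\Pi .
$$

Integrate this expression first over the rewards at $x$ and then over the others, using $\mathbb E\ell'(\theta)\le1$. Its expectation is at most $2e^{-3D}+2e^{-2D}$.

Finally, Hoeffding's inequality under $f_x$ gives $|\bar T-\int Tf_x|\le\delta$ except with probability at most $2e^{-4D}$. The error in the lemma is therefore at most $2\delta$, except with probability at most $2e^{-Bs/\log n}+6e^{-2D}\le n^{-s-2}$. Since $\kappa-1/2=-\alpha\kappa$, this is the claimed bound. ∎

## EC.2. Proof of Main Theorem 1

Assumption 1 makes $\mu^*$ bounded, which proves (b). We turn to (a).

**Step 1: Bounded rewards.** By Assumption 1, $\int_{|y|>B}(1+|y|)f^*(y|x)\,dy\le n^{-2}$. A run with rewards from $f^*(\cdot|x)$ and a run with rewards from $f_x$ can thus be coupled to agree with probability at least $1-1/n$. Their regrets, both measured with $\mu^*$, differ by $O(1)$. We analyze the second run, noting that $\int T_Bf_x=\mu^*(x)+O(n^{-2})$.

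**Step 2: Adaptive sample sizes.** Draw $n$ rewards at each grid point in advance, and let the $i$th visit reveal the $i$th reward. For a vector $\mathbf k=(k_x)$ of positive integers with sum at most $n$, let $\Pi_{\mathbf k}$ be the posterior based on the first $k_x$ rewards at each $x$. Let $\mathcal A_{\mathbf k}$ be the set of $\theta$ violating the bound of Lemma 1 at some point, with $S=\mathcal X_n$ and $T=T_B$.

The full or capped posterior in round $t$ is $\Pi_{\mathbf k(t)}$, where $\mathbf k(t)$ counts the retained rewards. Therefore

$$
\mathbb P\big(\min_xk_x(t)\ge1,\ \theta_t\in\mathcal A_{\mathbf k(t)}\big)
\le\sum_{\mathbf k}\mathbb E\,\Pi_{\mathbf k}(\mathcal A_{\mathbf k})
\le n^m\cdot m\,n^{-m-2}\le\frac1n .
$$

For the decoupled posterior, use $S=\{x\}$ and sum over $x$ and $k_x$. The failure probability is at most $mn\cdot n^{-3}\le1/n$. Here $s=1$ and $M=k_x$, so the second term in Lemma 1 is at most the first.

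**Step 3: Exploration.** Put $N_t=ct^{1-\lambda_1}/m$. Choose $c$ small enough that $N_n\le J$ and that, for $t\ge2$, each point has at least $2N_t$ expected exploration visits before round $t$. The number of these visits is a sum of independent Bernoulli variables.

If $N_t\ge B$, Chernoff's bound gives $\min_xk_x(t)\ge N_t$ except with probability at most $me^{-B/4}\le1/n$. Hence, with probability at least $1-2/n$,

$$
\max_{x\in\mathcal X_n}|\hat\mu_t(x)-\mu^*(x)|\le B^C\big(N_t^{-\alpha\kappa}+m\bar M^{\kappa/2}N_t^{-1/2}\big). \tag{EC.4}
$$

Here $\bar M$ equals $n$, $mJ$ and $0$ for the full, capped and decoupled posteriors, respectively.

**Step 4: Summation.** Maximizing $\hat\mu_t$ loses at most twice the left side of (EC.4). In rounds with $N_t<B$, the right side exceeds the largest possible loss, provided $C\ge1$. Exploration and the failure events cost $O(n^{1-\lambda_1})$ in total.

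Both terms in (EC.4) are multiples of powers $t^{-p}$ with $0<p<1/2$. Summing over $t$, with $N=N_n\asymp n^{1-\lambda_1-\lambda_2}$, gives

$$
\mathcal R_n\le Cn^{1-\lambda_1}+B^C\,nmN^{-\alpha\kappa}\Big[\frac1m+\Big(\frac{\bar M}{N^2}\Big)^{\kappa/2}\Big]. \tag{EC.5}
$$

Now $nmN^{-\alpha\kappa}\asymp n^E$, and (2) gives $E<1$. It remains to check that the bracket is bounded by a negative power of $n$, which then absorbs $B^C=n^{o(1)}$.

- For the decoupled posterior, the bracket is $1/m$.
- For the capped posterior, $\bar M/N^2\asymp n^{\lambda_1+2\lambda_2-1}$, and (2) implies $\lambda_1+3\lambda_2<1$.
- For the full posterior, $\bar M/N^2\asymp n^{2(\lambda_1+\lambda_2)-1}$, and we assumed $\lambda_1+\lambda_2<1/2$. ∎

## EC.3. Preparatory Lemmas

Let $Z$ be standard normal and let $Q$ be the uniform law on $[-B,B]$. For $h\le1$ and $|y|\le B$,

$$
(\varphi_h*Q)(y)\ge\frac{\mathbb P(0\le Z\le1)}{2B}\ge\frac1{6B}. \tag{EC.6}
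$$

### EC.3.1. Proof of Lemma EC.1

Write $f=f^*(\cdot|x)$, let $Y\sim f$, and put $H(p,q)=\|\sqrt p-\sqrt q\|_2$. Where $f>0$, let $\rho$ be the maximum of $(L/f)^{1/\alpha}$ and $(|f^{(i)}|/f)^{1/i}$, $1\le i\le r$. Assumption 3 gives $\mathbb E\rho(Y)^{2\alpha}\le C$. By Taylor's theorem,

$$
\Big|f(y+u)-\sum_{i\le r}\frac{f^{(i)}(y)}{i!}u^i\Big|\le f(y)\,(\rho(y)|u|)^\alpha e^{\lambda_0u^2}. \tag{EC.7}
$$

Choose $b_0,\dots,b_r$ with $\sum_jb_j\,\mathbb E(j+Z)^i=\mathbf 1\{i=0\}$ for $0\le i\le r$. This system reduces to a Vandermonde system, because $\mathbb E(j+Z)^i$ is a monic polynomial of degree $i$ in $j$. Put $b=\sum_j|b_j|\ge1$. By (EC.7) and $|f^{(i)}|\le f\rho^i$, there is $c_0>0$ such that

$$
\rho(y)|u|e^{\lambda_0u^2/\alpha}\le c_0\quad\Longrightarrow\quad|f(y+u)-f(y)|\le\frac{f(y)}{2b}. \tag{EC.8}
$$

These facts also show that $f\le C$. By Markov's inequality, some $y_0$ with $f(y_0)>0$ has $|y_0|+\rho(y_0)\le C$. Then (EC.8) and $\int f=1$ bound $f(y_0)$, and (EC.7) bounds $f$ on $[-a_3,a_3]$. Assumption 1 bounds it elsewhere.

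**Step 1: An $h$-mixture $p$ with $H^2(f,p)\le Ch^{2\alpha}$.** Since $H^2\le2$ for densities, we may assume that $h$ is below a small constant. The Gaussian expectations below are then bounded. Define

$$
g(y)=\sum_jb_jf(y+jh),\qquad \Delta=\varphi_h*g-f,\qquad A=\{f>0,\ \rho h\le c_1\}.
$$

We have $\int g=1$, and for small $c_1$, (EC.8) gives $g\ge0$ on $A$. Since $(\varphi_h*g)(y)=\sum_jb_j\mathbb Ef(y+h(j+Z))$, inequality (EC.7) gives $|\Delta|\le Cf\,(\rho h)^\alpha$ on $A$.

To treat $A^c$, split according to whether $f(y+u)\le2f(y)$. By (EC.8) and Markov's inequality,

$$
\int_{A^c}f(y+u)\,dy\le2\,\mathbb P(Y\notin A)+\mathbb P\big(f(Y-u)<f(Y)/2\big)\le C\big(h^{2\alpha}+|u|^{2\alpha}e^{2\lambda_0u^2}\big).
$$

Taking $u=jh$, and averaging over $u=h(j+Z)$, we get $\int g_-+\int_{A^c}|\Delta|\le Ch^{2\alpha}$.

Put $v=\varphi_h*g_-\ge0$ and $\tilde p=\varphi_h*g_+=f+\Delta+v$. Then

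$$
|\sqrt{\tilde p}-\sqrt f|\le|\Delta|/\sqrt f+\sqrt v\ \text{ on }A,\qquad(\sqrt{\tilde p}-\sqrt f)^2\le|\Delta|+v\ \text{ on }A^c .
$$

Thus $H^2(f,\tilde p)\le Ch^{2\alpha}$. Since $\int\tilde p=1+O(h^{2\alpha})$ and $H^2$ is at most the $L^1$ distance, $p=\tilde p/\int\tilde p$ has the required property.

**Step 2: The likelihood ratio.** Let $q=q_{x,h}=(1-1/n)p+n^{-1}\varphi_h*Q$. Then $H^2(f_x,q)\le C(h^{2\alpha}+1/n)$. By (EC.6), $f_x/q\le CnB\le n^2$. With $a=1/\log n$, we claim that

$$
z^{1+a}-z-a(z-1)\le C(\sqrt z-1)^2\qquad(0\le z\le n^2).
$$

For $z\le4$, the inequality $z^a\le1+a(z-1)$ bounds the left side by $a(z-1)^2\le9(\sqrt z-1)^2$. For $z>4$, the left side is at most $e^2z\le4e^2(\sqrt z-1)^2$. Substituting $z=f_x/q$ and integrating against $q$ proves the lemma. ∎

### EC.3.2. Proof of Lemma EC.2

Project the mixing measure of $q_x$ onto $[-B,B]$, which can only increase $q_x$ on that interval. Then mix it with $Q$, giving $Q$ weight $1/n$, and call the result $G_x$. By (EC.6),

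$$
\varphi_\tau*G_x\ge(1-1/n)q_x+\frac1{6nB}\qquad\text{on }[-B,B].
$$

It therefore suffices to achieve $f_\theta(\cdot|x)\ge\varphi_\tau*G_x-3n^{-2}$ for all $x\in S$. We make three approximations, each losing at most $n^{-2}$. We work on the event $\nu\in[1,2]$, $|\beta|\le1$, $\phi\in[b_\phi/2,b_\phi]^d$, whose prior probability is a positive constant.

**Step 1: Few atoms.** Cut $[-B,B]$ into $\lceil2B/\tau\rceil$ intervals of length at most $\tau$, and put $j=\lceil B\rceil$. By Carathéodory's theorem, the part of $G_x$ in each interval can be replaced by $j$ atoms in its closure with the same moments of orders $0,\dots,j-1$.

Fourier inversion gives $\|\varphi_1^{(j)}\|_\infty\le\mathbb E|Z|^j\le\sqrt{2^jj!}$. Taylor expansion about each midpoint then shows that the mixture changes by at most $2/(\tau\sqrt{j!})\le n^{-2}$. Allowing zero masses, each $G_x$ now has $K=j\lceil2B/\tau\rceil\le B^3/\tau$ atoms.

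**Step 2: One set of weights serves all points.** Let $\Lambda=\lceil6K\log n\rceil$. With probability at least $(4K)^{-\Lambda}$, we have $V_l\in[1/(2K),1/K]$ for all $l\le\Lambda$.

On this event, for each $x$ separately, assign $w_1,\dots,w_\Lambda$ in turn to the atom of $G_x$ with the largest unfilled mass. Before step $l$, the unfilled masses sum to $\prod_{i<l}(1-V_i)$. The largest is thus at least $w_l$, and no atom is overfilled. After $\Lambda$ steps the unfilled mass is at most $e^{-\Lambda/(2K)}\le n^{-3}$, which costs at most $n^{-3}/\tau\le n^{-2}$ in density.

Let $u_l(x)\in[-B,B]$ be the atom that received $w_l$. As $\varphi_\tau$ is $n^2$-Lipschitz, it is now enough that

$$
|\beta^\top x+\xi^{(l)}(x)-u_l(x)|\le n^{-4}\qquad(x\in S,\ l\le\Lambda). \tag{EC.9}
$$

**Step 3: The surfaces can take these values.** Let $R$ be the GP correlation matrix on $S$. We claim that its eigenvalues are at least $n^{-5s}$. For a unit vector $v$,

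$$
v^\top Rv=\mathbb E|F(\omega)|^2,\qquad F(\omega)=\sum_{x\in S}v_xe^{\mathrm i\omega\cdot x},\qquad\omega\sim N(0,2\,\mathrm{diag}\,\phi).
$$

Choose $x_0$ with $|v_{x_0}|\ge s^{-1/2}$. For $x\ne x_0$, let $a_x$ be the vector of length $1/n$ in the direction $x_0-x$. The operator $F\mapsto F(\cdot+a_x)-e^{\mathrm ia_x\cdot x}F$ multiplies each term of $F$ by a scalar. This scalar is zero for the term at $x$. For the term at $x_0$, its modulus is $2\sin(|x_0-x|/(2n))\ge1/(2n^2)$.

Applying all $s-1$ operators leaves a function of constant modulus at least $s^{-1/2}(2n^2)^{1-s}$. That function is also a sum of $2^{s-1}$ translates of $F$, with coefficients of modulus one and shifts of length at most one. Take $L^2$ norms on the unit ball. Since the density of $\omega$ is at least $c$ on the ball of radius two,

$$
v^\top Rv\ge cs^{-1}(4n^2)^{2(1-s)}\ge n^{-5s},
$$

as claimed.

The inverse gamma prior gives the event $\sigma^2\in[n^{5s},2n^{5s}]$ probability at least $n^{-Cs}$. On it, the eigenvalues of $\sigma^2R$ lie in $[1,n^{7s}]$. The density of $(\xi^{(l)}(x))_{x\in S}$ is then at least $(2\pi n^{7s})^{-s/2}e^{-2sB^2}$ on $[-2B,2B]^s$. Given the weights and hyperparameters, each surface therefore satisfies (EC.9) independently with probability at least $e^{-B^3s^2}$.

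The total probability is at least

$$
c\,n^{-Cs}(4K)^{-\Lambda}e^{-\Lambda B^3s^2}\ge\exp(-B^Cs^2/\tau).\qquad∎
$$

## EC.4. Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Fix a history of $t$ observations. In this proof, constants may depend on it. For large $a$, the event

$$
w_1\ge1/2,\qquad|y_i-\beta^\top x_i-\xi^{(1)}(x_i)|\le a\quad(i\le t)
$$

has positive prior probability and is independent of $\tau$. On it, the likelihood is at least $c\tau^{-t}$ for $\tau\ge1$. The normalizing constant of the posterior is finite, since the likelihood is always at most $\tau^{-t}$.

For $p\ge1$, symmetry and convexity give $\int|y|^pf_\theta(y|x)\,dy\ge\tau^p\,\mathbb E|Z|^p$. The $p$th absolute predictive moment is thus at least $c\int_{\tau\ge1}\tau^{p-t}\,d\pi$. This is infinite for $p=t+2a_\tau+1$, where $a_\tau$ is the shape parameter of the prior on $\tau^2$. A density with the tail bound of Assumption 1 has all moments finite. ∎

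**Proof of Proposition 2.** Take $\mathcal X=[0,1]$, with a uniform grid containing both endpoints. Let $g(y)=\frac2\pi\sqrt{(1-y^2)_+}$ and $a(x)=12(x-\frac12)_+$, and set

$$
f^*(y|x)=\tfrac12g(y+x-a(x))+\tfrac12g(y+x+a(x)).
$$

Then $\mu^*(x)=-x$, and Assumptions 1 and 2 hold. Assumption 3 holds with $\alpha=1/2$, $\eta=1/4$, $\lambda_0=0$ and constant $L$, because $g$ is $\frac12$-Hölder and $\int_{-1}^1g^{-3/2}<\infty$. Take $\lambda_1=\lambda_2=1/20$, which satisfies (2).

Steps 2 and 3 of Appendix EC.2 apply to any fixed $T$ in Lemma 1, however the policy uses its posterior draw. Apply them to the indicators of $\{y>1\}$, $\{|y|>2\}$ and $\{y>3\}$. For each $t\ge n/2$, with probability at least $1-6/n$, the sampled and true probabilities of these sets differ at every grid point by at most

$$
B^C\big(n^{-3/20}+n^{-7/30}\big)=o(1/m).
$$

Condition on such a draw $\theta$. Let $\Xi(x)=\beta^\top x+\xi^{(z)}(x)$, so that $\Xi(x)+\tau Z\sim f_\theta(\cdot|x)$ for an independent standard normal $Z$. For $x\le1/2$, the true rewards lie in $[-3/2,1]$. Hence

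$$
\mathbb P(\Xi(x)>1)\le2\,\mathbb P(\Xi(x)+\tau Z>1)=o(1/m).
$$

With probability $1-o(1)$, then, $\Xi\le1$ at all grid points in $[0,1/2]$.

Among intervals of a given length, the centered one has the largest Gaussian mass. Thus

$$
\mathbb P(\tau|Z|>2)\le\mathbb P(|\Xi(0)+\tau Z|>2)=o(1).
$$

At $x=1$, the true reward exceeds $3$ with probability $1/2$. Consequently,

$$
\mathbb P(\Xi(1)>1)\ge\mathbb P(\Xi(1)+\tau Z>3)-\mathbb P(\tau Z>2)=\tfrac12-o(1).
$$

In each round $t\ge n/2$, the policy therefore queries a point $x>1/2$ with probability at least $1/2-o(1)$, and each such query loses at least $1/2$. Summing gives $\mathcal R_n\ge(1/8-o(1))n$. ∎
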